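# Local Minimizers of Sparse Reduced-Rank Regression: An Exact Growth Rate and an Exponential Sample Size Threshold under Orthogonal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse reduced-rank regression combines a rank constraint with a group-lasso penalty. Its consistency theory concerns the global minimizer or a suitably chosen local one. We determine how large the sample must be before this choice stops mattering, for an orthogonal design with Gaussian errors, a fixed and correctly specified rank $r$, and a fixed number of relevant predictors. Let the numbers of predictors and responses satisfy $p/q\to\infty$ and $\log p=o(q)$, let the penalty correspond to the threshold $\{2\beta\log(p/q)\}^{1/2}$ with $1<\beta<2$, and let $(\log n)/q\to\kappa$. Put $\psi(\beta)=-\frac12\log(\beta-1)-(2-\beta)/\beta$. If $r\kappa<2\psi(\beta)$, the number of local minimizers that select no relevant predictor is $\exp[rq\{\psi(\beta)-r\kappa/2+o_P(1)\}]$. If $r\kappa>2\psi(\beta)$, there are none, with probability tending to one. For generic coefficients and $n/p\to\infty$, there is exactly one other local minimizer, and it is consistent. Thus, in this setting, consistency of all local minimizers requires a sample size exponential in the number of responses, with exponent exactly $2\psi(\beta)/r$.

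KEYWORDS: Grassmann manifold, group lasso, Kac–Rice formula, local minimizer, reduced-rank regression

## 1. INTRODUCTION

Studies in genomics and imaging often relate many responses to an even larger number of predictors. A few predictors are expected to matter, and to act through a few common factors. The sparse reduced-rank regression (SRRR) of Chen & Huang (2012) expresses both expectations by minimizing a group-lasso criterion over the coefficient matrices of a given rank. The problem is not convex, and their consistency theorem asserts only that *some* local minimizer is close to the truth.

In this paper we ask how many observations are needed to replace "some" by "every". There are reasons to expect a modest answer. The group lasso alone is convex. Reduced-rank regression alone has no spurious local minimizers (Baldi & Hornik 1989). For many nonconvex sparse estimators, all local minimizers are accurate at essentially the sample size needed by the global one (Loh & Wainwright 2015).

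We show that the answer for SRRR can be exponential in the number $q$ of responses, and we find the exponent. We work with an orthogonal design, Gaussian errors, a fixed rank, a fixed number of relevant predictors and nonrandom penalties. Orthogonal designs satisfy the usual restricted eigenvalue and incoherence conditions with the best constants, so those conditions cannot exclude the phenomenon.

The criterion reduces to a function on the Grassmann manifold (Section 2). Suppose that $p/q\to\infty$, $\log p=o(q)$, and the squared threshold is asymptotic to a constant strictly between $2$ and $4$ times $\log(p/q)$. Then the irrelevant predictors alone create exponentially many local optima, whose growth rate we determine (Section 3). Some of them are so nearly orthogonal to the true loadings that every relevant predictor is thresholded to zero, and the signal has no effect on them. Counting these gives a sharp sample size threshold (Section 4). Section 4 also gives a stretched-exponential lower bound that applies when $p$ and $q$ are comparable.

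Later work on SRRR has concentrated on the global minimizer and its neighborhood. Bunea, She & Wegkamp (2012), He & Huang (2016) and She (2017) obtained high-dimensional guarantees for global minimizers. Ma, Ma & Sun (2014) analyzed a procedure with a designed initialization. Dubois, Delmas & Obozinski (2019) proved linear convergence near the optima under a condition on the penalty. For related problems, Shams Solari (2026) studied non-global maximizers of a soft-thresholded sparse PCA objective, Ben Arous, Wein & Zadik (2020) established free energy wells in sparse PCA, and Bhamidi, Dey & Nobel (2017) counted locally optimal submatrices. We know of no earlier count of the local minimizers of SRRR, or lower bound on the sample size at which they disappear.

Our upper bound uses the Kac–Rice method, as in Auffinger, Ben Arous & Černý (2013). The closest calculation is that of Maillard, Ben Arous & Biroli (2020), who treat sums of a fixed smooth function of Gaussian projections with $p/q$ bounded. They compute the expected number of critical points under a technical hypothesis, and the typical number by the nonrigorous replica method; see also Asgari, Montanari & Saeed (2025). We count local optima only, allow any fixed rank, and prove that the typical number attains the first-moment rate. Uninformative optima orthogonal to a signal also occur in the spiked tensor model (Ben Arous, Mei, Montanari & Nica 2019).

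## 2. THE CRITERION AND ITS LOCAL MINIMIZERS

### 2.1 The model and a reduction to the Grassmann manifold

Let $\mathbf Y=\mathbf X\mathbf C_*+\mathbf E$, where $\mathbf Y$ is $n\times q$, $\mathbf X$ is $n\times p$ with $\mathbf X^T\mathbf X=n\mathbf I$, and the entries of $\mathbf E$ are independent $N(0,1)$. The nonzero rows of $\mathbf C_*$ are the first $p_0$. A superscript denotes a row, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_{op}$ is the operator norm. The SRRR criterion is

$$
Q(\mathbf C)=\|\mathbf Y-\mathbf X\mathbf C\|^2+\sum_{i=1}^p\lambda_i\|\mathbf C^i\|,\qquad \operatorname{rank}(\mathbf C)=r. \tag{1}
$$

Local minimizers are always taken on the manifold of matrices of rank exactly $r$. We write $\lambda_i=2\sqrt n\,\tau_i$ and call the $\tau_i>0$ thresholds.

**Definition 1** *A local minimizer of* (1) *is called blind if its first $p_0$ rows are zero. The number of blind local minimizers is denoted by $N$.*

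A blind local minimizer selects only irrelevant predictors, and its estimation error is at least $\|\mathbf C_*\|$.

Put $\mathbf Z=n^{-1/2}\mathbf X^T\mathbf Y$, which is $\sqrt n\,\mathbf C_*$ plus a standard Gaussian matrix. Write $\sqrt n\,\mathbf C=\mathbf B\mathbf A^T$ with $\mathbf A^T\mathbf A=\mathbf I_r$. Then

$$
Q=\|\mathbf Y\|^2-\|\mathbf Z\mathbf A\|^2+\|\mathbf Z\mathbf A-\mathbf B\|^2+2\sum_i\tau_i\|\mathbf B^i\|.
$$

For fixed $\mathbf A$ this is strictly convex in $\mathbf B$. Its minimizer is $\operatorname{soft}(\mathbf Z\mathbf A)$, where $\operatorname{soft}(\mathbf T)$ has rows $(1-\tau_i/\|\mathbf T^i\|)_+\mathbf T^i$. The minimum is $\|\mathbf Y\|^2-F(\mathbf A)$, where

$$
F(\mathbf A)=\|\operatorname{soft}(\mathbf Z\mathbf A)\|^2=\sum_i(\|\mathbf Z^i\mathbf A\|-\tau_i)_+^2 .
$$

Since $\operatorname{soft}(\mathbf T)$ is the residual from a projection onto a convex set, the map $\operatorname{soft}$ is 1-Lipschitz and

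$$
\|\operatorname{soft}(\mathbf T+\mathbf D)\|\le\|\operatorname{soft}(\mathbf T)+\mathbf D\|. \tag{2}
$$

The function $F$ depends only on the column space of $\mathbf A$, and we regard it as a function on the Grassmann manifold $\mathcal G$ of $r$-dimensional subspaces of $\mathbb R^q$. For $r=1$ it is the $\ell_1$ sparse PCA objective of Journée, Nesterov, Richtárik & Sepulchre (2010).

Call $\mathbf A$ *proper* if $\operatorname{soft}(\mathbf Z\mathbf A)$ has rank $r$. At a local minimizer of (1), convexity forces $\mathbf B=\operatorname{soft}(\mathbf Z\mathbf A)$. The map $\mathbf A\mapsto\operatorname{soft}(\mathbf Z\mathbf A)\mathbf A^T$ is continuous and has rank-$r$ values near a proper point. Conversely, the row space of a rank-$r$ matrix varies continuously with the matrix. These facts give the following correspondence.

**Lemma 1** *The map $\mathbf A\mapsto n^{-1/2}\operatorname{soft}(\mathbf Z\mathbf A)\mathbf A^T$ is a bijection from the proper local maximizers of $F$ on $\mathcal G$ to the local minimizers of* (1).

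### 2.2 Optimality conditions

Let $d=q-r$, complete a proper $\mathbf A$ to an orthogonal matrix $(\mathbf A,\mathbf A^\perp)$, and set

$$
\mathbf T=\mathbf Z\mathbf A,\qquad \mathbf W=\mathbf Z\mathbf A^\perp,\qquad \mathbf B=\operatorname{soft}(\mathbf T),\qquad \mathbf M=\mathbf B^T\mathbf T .
$$

Row $i$ is *active* if $t_i=\|\mathbf T^i\|>\tau_i$. In this subsection sums run over the active rows. With $\mathbf u_i=\mathbf T^i/t_i$, the matrix $\mathbf M=\sum t_i(t_i-\tau_i)\mathbf u_i^T\mathbf u_i$ is positive definite.

Use the chart $\boldsymbol\Delta\mapsto(\mathbf A+\mathbf A^\perp\boldsymbol\Delta)(\mathbf I+\boldsymbol\Delta^T\boldsymbol\Delta)^{-1/2}$. The active rows contribute $F(\mathbf A)+2\langle\mathbf W^T\mathbf B,\boldsymbol\Delta\rangle+H(\boldsymbol\Delta)+O(\|\boldsymbol\Delta\|^3)$ to $F$, where

$$
H(\boldsymbol\Delta)=\sum(\mathbf W^i\boldsymbol\Delta)\mathbf J_i(\mathbf W^i\boldsymbol\Delta)^T-\operatorname{tr}(\boldsymbol\Delta\mathbf M\boldsymbol\Delta^T),\qquad
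\mathbf J_i=\Big(1-\frac{\tau_i}{t_i}\Big)\mathbf I+\frac{\tau_i}{t_i}\mathbf u_i^T\mathbf u_i .
$$

The other rows contribute a nonnegative amount that vanishes at $\mathbf A$. A local maximizer of $F$ therefore also maximizes the active part locally. Testing $H$ on the matrices $(\mathbf W^i)^T\mathbf v$, and using $\mathbf J_i\succeq\mathbf u_i^T\mathbf u_i\succeq0$, we obtain the next lemma.

**Lemma 2** *At a proper local maximizer, $\mathbf W^T\mathbf B=\mathbf 0$ and $H\preceq0$. Whenever $H\preceq 0$, we have $|\det H|\le(\det\mathbf M)^d$, and every active row satisfies*

$$
\|\mathbf W^i\|^2\mathbf J_i\preceq\mathbf M,\qquad \|\mathbf W^i\|^2\,\mathbf u_i\mathbf M^{-1}\mathbf u_i^T\le1 . \tag{3}
$$

The first condition says that $\mathbf Z^T\mathbf B=\mathbf A\mathbf M$. Hence every local minimizer is a fixed point of the alternating Procrustes algorithm of Chen & Huang (2012).

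The following inequality reduces the count for rank $r$ to a scalar optimization. It is proved in the Appendix by the argument behind the determinant inequality of Ball (1989).

**Lemma 3** *For the active rows, define*

$$
m_i=\frac1{d\,\mathbf u_i\mathbf M^{-1}\mathbf u_i^T},\qquad x_i=\frac{m_it_i}{t_i-\tau_i},\qquad w_i=\frac{t_i^2}{d\,x_i}.
$$

*Then $\sum w_i=r$ and $(\det\mathbf M)^2/\det(d\,\mathbf B^T\mathbf B)\le\prod x_i^{w_i}$.*

## 3. GEOMETRY OF THE CRITERION UNDER PURE NOISE

This section concerns the irrelevant predictors alone. Let $\mathbf Z_0$ consist of the last $p-p_0$ rows of $\mathbf Z$, and give them a common threshold $\tau$. Let $F_0$ be their contribution to $F$, and let $N_0$ be the number of proper local maximizers of $F_0$. Limits are taken as $q\to\infty$ with $r$ and $p_0$ fixed. The three lemmas below are proved in the Appendix.

Put $h(x)=x-1-\log x$. For $\beta>1$ define

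$$
\psi(\beta)=\frac12\sup_{x\ge1}\Big\{\frac{(x-1)^2}{\beta x}-h(x)\Big\}
=\begin{cases}\dfrac12\log\dfrac1{\beta-1}-\dfrac{2-\beta}{\beta},&1<\beta<2,\\[2mm]0,&\beta\ge2.\end{cases} \tag{4}
$$

The expression in braces has derivative $(1-1/x)\{(1+1/x)/\beta-1\}$. For $\beta<2$ its maximum is therefore positive and attained at $x=1/(\beta-1)$.

**Lemma 4** *If $p/q\to\infty$, $\log p=o(q)$ and $\tau^2/\{2\log(p/q)\}\to\beta\in(1,\infty)$, then $\mathrm E N_0\le\exp\{rq\psi(\beta)+o(q)\}$.*

A matching lower bound on $N_0$ would not be enough for our purpose. We also need to know that the local maximizers do not share common directions. Say that $\mathbf A$ is *$(j,\theta)$-close* to a subspace $\mathcal H$ if $(\mathbf I-\mathbf P_{\mathcal H})\mathbf A$ has at least $j$ singular values not exceeding $\theta$, where $\mathbf P_{\mathcal H}$ is the orthogonal projection onto $\mathcal H$.

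**Definition 2** *A finitely supported probability measure $\nu$ on $\mathcal G$ is $(\theta,s,k)$-spread if, for $j=1,\dots,r$ and every subspace $\mathcal H$ of dimension at most $\sqrt k$,*

$$
\nu\{\mathbf A:\mathbf A\text{ is }(j,\theta)\text{-close to }\mathcal H\}\le e^{-js}.
$$

If $k\ge r^2$, every atom of such a measure has mass at most $e^{-rs}$.

**Lemma 5** *Let $k\to\infty$ be integers, let $\tau\to\infty$, and suppose that $\Lambda=k\tau^2=O(q)$ and $\tau^2/\{2\log(p/k)\}\to\beta\in(1,\infty)$. Define $x_0>1$ and $s$ by*

$$
\frac{(x_0-1)^2}{x_0}=\frac{\Lambda}{q},\qquad s=k\log\frac pk-\frac q2h(x_0),
$$

*and suppose that $\liminf s/\Lambda>0$. For each $\zeta\in(0,1)$ there is a $\theta\in(0,1)$ such that, with probability tending to one, the proper local maximizers of $F_0$ support a $(\theta,(1-\zeta)s,k)$-spread measure.*

These maximizers lie near the span of $r$ vectors, each an unusually long sum of $k$ rows of $\mathbf Z_0$. The last lemma shows that a spread measure gives nearly the expected mass to a very thin random set.

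**Lemma 6** *Fix $\theta\in(0,1)$ and an integer $u\ge0$. Let $\nu$ be nonrandom and $(\theta,s,k)$-spread, where $k\to\infty$. Let $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_u$ be independent $N(0,\mathbf I_q)$ vectors, let $\epsilon_l\in(0,1]$, and put $\epsilon=\prod_l\epsilon_l$. If $\epsilon e^s\to\infty$, then with probability tending to one, uniformly in $\nu$,*

$$
\nu\{\mathbf A:\|\mathbf A^T\boldsymbol\gamma_l\|\le\epsilon_l\text{ for all }l\}\ge\epsilon^r/k .
$$

## 4. ASYMPTOTIC ANALYSIS

We now restore the relevant predictors. We let $p,q\to\infty$ with the fitted rank $r$ fixed, and use the following conditions.

**C1.** $\mathbf X^T\mathbf X=n\mathbf I$, and the entries of $\mathbf E$ are independent $N(0,1)$.

**C2.** The first $p_0$ rows of $\mathbf C_*$ form the matrix $\mathbf B_*\mathbf V_*^T$, and the others vanish. Here $\mathbf B_*$ is a fixed $p_0\times r_0$ matrix of rank $r_0$ with no zero row, and $\mathbf V_*^T\mathbf V_*=\mathbf I_{r_0}$. The case $p_0=r_0=0$ is allowed.

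**C3.** The thresholds are nonrandom, with $\tau_i=\tau$ for $i>p_0$ and $1/p\le\tau_i\le\tau$ for $i\le p_0$.

**C4.** $p/q\to\infty$, $\log p=o(q)$, $\tau^2/\{2\log(p/q)\}\to\beta\in(1,\infty)$, and $(\log n)/q\to\kappa\in[0,\infty]$.

Condition C3 covers a single penalty parameter. It also covers oracle weights with $\lambda_i/\sqrt n\to0$ for relevant predictors and $\lambda_i/\sqrt n\to\infty$ for irrelevant ones, as required by Theorem 2 of Chen & Huang (2012). We read $r_0\kappa$ as zero when $r_0=0$.

**Theorem 1** *(Number of blind local minimizers). Assume C1–C4.*

*(i) If $r_0\kappa<2\psi(\beta)$, then*

$$
\frac1q\log N\longrightarrow r\Big\{\psi(\beta)-\frac{r_0\kappa}2\Big\}\quad\text{in probability}.
$$

*(ii) If $r_0\kappa>2\psi(\beta)$, then $\Pr(N=0)\to1$.*

The two terms have a geometric meaning. There are about $e^{rq\psi(\beta)}$ local maximizers of $F_0$. One of them survives the addition of the signal if the $rr_0$ entries of $\mathbf V_*^T\mathbf A$ are roughly of order $n^{-1/2}$, and this holds for a fraction of about $n^{-rr_0/2}$. The details are in the Appendix. The critical value of $\kappa$ does not involve the fitted rank, so fitting a fixed number of extra factors does not lower it.

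To account for the remaining local minimizers, call $\mathbf B_*$ *connected* if its rows cannot be split into two nonempty, mutually orthogonal groups. This always holds for $r_0=1$, and it holds for Lebesgue-almost every $\mathbf B_*$.

**Theorem 2** *(Uniqueness among the other local minimizers). Assume C1–C3, with $r_0=r$, $\mathbf B_*$ connected, and $(p+q+\tau^2)/n\to0$. With probability tending to one, exactly one local minimizer $\widehat{\mathbf C}$ is not blind, it is the global minimizer, and it selects all relevant predictors. Moreover, $\|\widehat{\mathbf C}-\mathbf C_*\|\to0$ in probability. If also $\liminf\tau^2/\log p>2$, then with probability tending to one it selects no irrelevant predictor.*

The two theorems together answer the question of the Introduction.

**Corollary 1** *(Sample size threshold). Assume C1–C4, with $r_0=r$, $\mathbf B_*$ connected, and $n/p\to\infty$. The probability that* (1) *has a unique local minimizer tends to zero if $\kappa<2\psi(\beta)/r$, and to one if $\kappa>2\psi(\beta)/r$.*

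For example, take $r=r_0=1$, $p=q^{10}$ and $\tau^2=2.1\log p$. Then $\beta=7/6$ and $2\psi(\beta)=\log6-10/7\approx0.363$. The global minimizer selects exactly the relevant predictors once $n/q^{10}\to\infty$. Yet exponentially many blind local minimizers remain at $n=\lceil e^{0.36q}\rceil$, and none remain at $n=\lceil e^{0.37q}\rceil$.

At the universal threshold $\tau^2=2\log p$ with $p=q^\alpha$, the rate $\psi(\beta)$ is positive only for $\alpha>2$. The next result also applies when there are more responses than this allows.

**Theorem 3** *(Lower bound with many responses). Assume C1–C3 and $\tau^2/\log p\to\gamma\in[2,4)$. Let $0<a<1-\gamma/4$, and suppose that $\liminf(\log q)/\log p>a$ and $\log n\le p^a$. Then $\Pr\{N\ge\exp(p^a)\}\to1$.*

Thus, for $p=q$ and the universal threshold, blind local minimizers persist up to $n=\exp(q^a)$ for every $a<1/2$. We do not prove a matching upper bound in this regime.

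These results do not conflict with those of Chen & Huang (2012), where $p$ and $q$ are fixed. They limit any extension of that theory to all local minimizers in growing dimension. They do not cover data-dependent weights, and for $\beta\ge2$ Corollary 1 says only that the threshold is subexponential. They also do not measure basins of attraction, so they do not imply that a well-initialized algorithm fails.

## APPENDIX

The letters $c,c'$ denote positive constants that may change between occurrences, and inequalities are asserted for large $q$. We use two standard Gaussian facts (Adler & Taylor 2007, Chapter 2).

- *Concentration.* A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-t^2/2}$.
- *The Sudakov–Fernique inequality.* If two Gaussian processes have the same mean function, and the increment variances of the first are at most those of the second, then their expected suprema are in the same order.

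**Proof of Lemma 3.** Let $\mathbf e_i$ be the unit row vector in the direction of $\mathbf u_i\mathbf M^{-1/2}$. Since $w_i=t_i(t_i-\tau_i)/(dm_i)$, we have

$$
\sum w_i\mathbf e_i^T\mathbf e_i=\mathbf I,\qquad
\mathbf M^{-1/2}\mathbf B^T\mathbf B\mathbf M^{-1/2}=\sum w_i\frac{m_i}{x_i}\mathbf e_i^T\mathbf e_i,\qquad
\mathbf e_i\mathbf M\mathbf e_i^T=dm_i .
$$

The trace of the first identity gives $\sum w_i=r$. By concavity of the logarithm,

$$
\log\det\mathbf M=\sum w_i\,\mathbf e_i(\log\mathbf M)\mathbf e_i^T\le\sum w_i\log(dm_i).
$$

If $\mathbf v$ is a unit eigenvector of the matrix in the second identity, its eigenvalue is the average of the $m_i/x_i$ with weights $w_i(\mathbf e_i\mathbf v)^2$. Applying concavity again and summing over an orthonormal eigenbasis gives

$$
\log\det(\mathbf B^T\mathbf B)-\log\det\mathbf M\ge\sum w_i\log(m_i/x_i).
$$

Subtracting this inequality from the previous one proves the lemma. ■

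**Proof of Lemma 4.** Fix a set of $k\ge r$ rows, and form $\mathbf T,\mathbf W,\mathbf B$ from these rows only. Let $\mathcal O$ be the open set of $k\times r$ matrices $\mathbf T$ of rank $r$ with all $t_i>\tau$. By Lemma 2, a proper local maximizer with this active set has $\mathbf T\in\mathcal O$, $\mathbf W^T\mathbf B=\mathbf 0$ and $H\preceq0$.

The Kac–Rice identity gives the expected number of such points as

$$
\operatorname{vol}(\mathcal G)\int_{\mathcal O}\frac{e^{-\|\mathbf T\|^2/2}}{(2\pi)^{kr/2}}\;
\frac{\mathrm E\{|\det H|\,1(H\preceq0)\mid\mathbf T,\ \mathbf W^T\mathbf B=\mathbf 0\}}{(2\pi)^{rd/2}\det(\mathbf B^T\mathbf B)^{d/2}}\,d\mathbf T. \tag{5}
$$

To justify it, note that $\mathbf W\mapsto\mathbf W^T\mathbf B$ is onto. The pairs (subspace, data) with $\mathbf T\in\mathcal O$ and $\mathbf W^T\mathbf B=\mathbf 0$ therefore form a smooth manifold of dimension $kq$. Sard's theorem for its projection to the data shows that almost surely all these critical points are nondegenerate. The area formula for the same projection gives (5), because given $\mathbf T$ the rows of $\mathbf W^T\mathbf B$ are independent $N(0,\mathbf B^T\mathbf B)$.

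The volume of $\mathcal G$ is $\prod_{j=1}^r|\mathbb S^{q-j}|/|\mathbb S^{r-j}|=(2\pi e/d)^{rd/2}q^{O(1)}$. Let $P_{\mathbf T}$ be the conditional probability of $H\preceq0$ in (5). Put $L=\log(p/q)$, fix a small $\eta>0$, and define

$$
g_i=\frac{dw_i}2\{1+\log x_i-(1-\eta)x_i\}+L,\qquad
v=\int_{\mathbf t\in\mathbb R^r,\ \|\mathbf t\|>\tau}e^{-\eta\|\mathbf t\|^2/2}\,d\mathbf t .
$$

We apply Lemmas 2 and 3, the identity $t_i^2=dw_ix_i$, and the bound $\binom pk\le e^{kL}q^k/k!$. This yields

$$
\mathrm EN_0\le q^{O(1)}\Big\{\sum_k\frac{(qv)^k}{k!}\Big\}\ \sup_{k,\mathbf T}P_{\mathbf T}\exp\Big(\sum_ig_i\Big). \tag{6}
$$

Since $\tau\to\infty$, we have $v\to0$, and the sum in braces is at most $e^{o(q)}$.

We have $L\le(\beta^{-1}+\eta)\tau^2/2$ and $\tau^2=dw_i(x_i-m_i)^2/x_i$, with $x_i>m_i$. A row with $m_i\ge1-\eta$ therefore has $g_i\le dw_i\psi_\eta$, where

$$
\psi_\eta=\frac12\sup_{x\ge1-\eta}\Big\{1+\log x-(1-\eta)x+(\beta^{-1}+\eta)\frac{(x-1+\eta)^2}{x}\Big\}.
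$$

Any other row has $g_i\le dw_i\psi_\eta+L$, because $1+\log x-(1-\eta)x$ is largest at $x=1/(1-\eta)$. If $k_1$ rows have $m_i<1-\eta$, it follows that $\sum g_i\le rd\psi_\eta+k_1L$.

By (3), $H\preceq0$ forces $\|\mathbf W^i\|^2\le(1-\eta)d$ for these $k_1$ rows. Under the conditioning, the columns of $\mathbf W$ are independent centered Gaussian vectors whose covariance is a projection of corank $r$. Every $k_1\times k_1$ principal submatrix of this projection has at least $k_1-r$ unit eigenvalues. So for $k_1\ge2r/\eta$,

$$
P_{\mathbf T}\le\Pr\{\chi^2_{(k_1-r)d}\le(1-\eta)k_1d\}\le e^{-ck_1d}.
$$

As $L=o(q)$, we get $P_{\mathbf T}e^{k_1L}\le e^{o(q)}$ uniformly over all values of $k_1$. Thus (6) is at most $\exp\{rq\psi_\eta+o(q)\}$. Finally, $\beta>1$ confines the supremum defining $\psi_\eta$ to a fixed compact set for small $\eta$. Hence $\psi_\eta\to\psi(\beta)$ as $\eta\to0$. ■

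**Proof of Lemma 5.** We first show that many well-separated neighborhoods each contain a local maximizer, with probability at least $e^{-o(\Lambda)}$. Concentration then raises this probability to $1-o(1)$. This way of combining a second moment with concentration goes back to Frieze (1990).

We choose small constants $\eta$, $\theta$ and $\rho$, in that order. Put $y=(\Lambda/q)^{1/2}$ and $\omega=(k\tau)^{1/2}$, so that $\sqrt k=o(\omega)$ and $\omega=o(\sqrt\Lambda)$. Define $x>1$ and $s'$ by

$$
x=1+(1+\eta)y\sqrt x,\qquad s'=k\log(p/k)-qh(x)/2. \tag{7}
$$

Then $x$ is bounded, $x-1=O(y)$, and $\sqrt x-y\ge x^{-1/2}$. Setting $\eta=0$ gives $x_0$, and so $s'\ge s-c'\eta\Lambda$. In particular $s'\ge c\Lambda$ for small $\eta$. Fix $c_0\in(0,1)$ with $(1-c_0)^2\beta>1$.

*Step 1: a change of measure.* Take $r$ disjoint blocks of $m=\lfloor(p-p_0)/r\rfloor$ rows of $\mathbf Z_0$. For a nonempty set $D$ of at most $k$ rows, put

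$$
\boldsymbol\xi_D=|D|^{-1/2}\sum_{i\in D}(\mathbf Z_0^i)^T,\qquad x_D=1+\frac{|D|}k(x-1),\qquad
L_D=x_D^{-q/2}e^{(1-1/x_D)\|\boldsymbol\xi_D\|^2/2},
$$

and let $L_\emptyset=1$. For $|S|=k$, the density $L_S$ gives each column of the rows in $S$ the covariance $\mathbf I+(x-1)\mathbf 1\mathbf 1^T/k$. Taking marginals shows that $L_D$ is the conditional expectation of $L_S$ given the rows in $D\subset S$.

Call $S$ *typical* if $\big|\|\boldsymbol\xi_D\|^2-qx_D\big|\le\omega\sqrt q$ for all nonempty $D\subset S$. Since $y\omega\sqrt q=o(\Lambda)$, the inequality for $D$ implies, uniformly,

$$
\log L_D=qh(x_D)/2+o(\Lambda). \tag{8}
$$

A *tuple* $(S_1,\dots,S_r)$ consists of one $k$-subset of each block. Let $\bar S$ be their union, and let $\mathbf U$ have columns $k^{-1/2}\mathbf 1_{S_l}$. Put

$$
\boldsymbol\Xi=\mathbf Z_0^T\mathbf U,\qquad \mathbf R=(\mathbf I-\mathbf U\mathbf U^T)\mathbf Z_0,\qquad \mathbf A_0=\boldsymbol\Xi(\boldsymbol\Xi^T\boldsymbol\Xi)^{-1/2}.
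$$

We call $\mathbf A_0$ the *center* of the tuple. The tuple is *good* if every $S_l$ is typical and

$$
\|\boldsymbol\Xi-\sqrt{qx}\,\mathbf A_0\|\le\omega, \tag{9}
$$

$$
\sum_{i\in\bar S}\|\mathbf R^i\mathbf A_0\|^2+\sum_{i\notin\bar S}\{\|\mathbf R^i\mathbf A_0\|-(1-c_0)\tau\}_+^2\le\omega^2, \tag{10}
$$

$$
\|\mathbf R^T\mathbf b\|\le(\sqrt q+\omega)\|\mathbf b\|+\tau\sum_{i\notin\bar S}|b_i|\quad\text{for all }\mathbf b. \tag{11}
$$

Under the density $\prod_lL_{S_l}$, the entries of $\boldsymbol\Xi$ are independent $N(0,x)$, while $\mathbf R$ keeps its law and is independent of $\boldsymbol\Xi$. We claim that the tuple is then good with probability tending to one.

Typicality fails with probability at most $2r\,2^ke^{-c\omega^2}\to0$, by chi-square tail bounds. The left side of (9) is $O_P(1)$. The left side of (10) has mean at most $r^2k+p\,\tau^{O(1)}e^{-(1-c_0)^2\tau^2/2}=O(k)$.

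For (11) we use a Gaussian comparison of the kind in Raskutti, Wainwright & Yu (2010). If $\|\mathbf b\|,\|\mathbf b'\|\le1$ and $\mathbf v,\mathbf v'$ are unit vectors, then $\|\mathbf b\mathbf v^T-\mathbf b'\mathbf v'^T\|^2\le\|\mathbf b-\mathbf b'\|^2+\|\mathbf v-\mathbf v'\|^2$. With $z$ standard normal, the Sudakov–Fernique inequality gives

$$
\mathrm E\sup_{\|\mathbf b\|\le1}\Big\{\|\mathbf R^T\mathbf b\|-\tau\sum_{i\notin\bar S}|b_i|\Big\}\le\sqrt q+\{rk+p\,\mathrm E(|z|-\tau)_+^2\}^{1/2}=\sqrt q+O(\sqrt k).
$$

Concentration and homogeneity now give (11), and the claim follows.

*Step 2: a barrier around each good center.* Put $f=\sqrt{F_0}$ and $\operatorname{dist}(\mathbf A,\mathbf A_0)=\|(\mathbf I-\mathbf A_0\mathbf A_0^T)\mathbf A\|$. We show that for every sufficiently small $\rho$ there is a constant $\delta>0$ such that each good center satisfies

$$
\begin{aligned}
f(\mathbf A)&\le f(\mathbf A_0)-\delta\sqrt\Lambda&&\text{if }\operatorname{dist}(\mathbf A,\mathbf A_0)=\rho,\\
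\sigma_r\{\operatorname{soft}(\mathbf Z_0\mathbf A)\}&\ge\delta\sqrt\Lambda&&\text{if }\operatorname{dist}(\mathbf A,\mathbf A_0)\le\rho,
\end{aligned} \tag{12}
$$

where $\sigma_r$ is the $r$th singular value.

Write $\mathbf A=\mathbf A_0\mathbf K+\mathbf D$ with $\mathbf A_0^T\mathbf D=\mathbf 0$. By (9) and (10), $\mathbf Z_0\mathbf A$ is within $2\omega$ of

$$
\mathbf T_0+\mathbf R\mathbf D+\mathbf G,\qquad \mathbf T_0=\sqrt{qx}\,\mathbf U\mathbf K,
$$

where $\mathbf G$ vanishes on $\bar S$ and its other rows have norm at most $(1-c_0)\tau$. In particular $f(\mathbf A_0)\ge f_0-2\omega$, where $f_0=\sqrt{rq}(\sqrt x-y)\asymp\sqrt q$.

Now let $\|\mathbf D\|=\rho$. The columns of $\operatorname{soft}(\mathbf T_0)$ lie in the span of $\mathbf U$, so this matrix is orthogonal to $\mathbf R\mathbf D$. Applying (2) to the rows in $\bar S$ gives

$$
\{f(\mathbf A)-2\omega\}_+^2\le\|\operatorname{soft}(\mathbf T_0)\|^2+\varphi^2,
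$$

where

$$
\varphi^2=\sum_{i\in\bar S}\|\mathbf R^i\mathbf D\|^2+\sum_{i\notin\bar S}(\|\mathbf R^i\mathbf D\|-c_0\tau)_+^2 .
$$

Apply (11) to each column of a matrix $\mathbf B$ and use Minkowski's inequality. This gives $\|\mathbf R^T\mathbf B\|\le(\sqrt q+\omega)\|\mathbf B\|+\tau\sum_{i\notin\bar S}\|\mathbf B^i\|$. For $\rho\le c_0$, it follows that

$$
\varphi=\max_{\|\mathbf B\|\le1}\Big\{\langle\mathbf R^T\mathbf B,\mathbf D\rangle-c_0\tau\sum_{i\notin\bar S}\|\mathbf B^i\|\Big\}\le\rho(\sqrt q+\omega).
$$

Put $\rho_l^2=1-\|\mathbf K^l\|^2$, so that $\sum_l\rho_l^2=\rho^2$. We use (7) and the inequality $\sqrt{1-t}\ge1-(t+t^2)/2$ on $[0,1]$. For $\rho^2\le\eta/2$ they give

$$
\|\operatorname{soft}(\mathbf T_0)\|^2=q\sum_l\Big\{\sqrt{x(1-\rho_l^2)}-y\Big\}_+^2\le f_0^2-q\rho^2-\frac\eta2\,qy\rho^2 .
$$

On adding $\varphi^2$, the terms $q\rho^2$ cancel. Since $qy=\sqrt{q\Lambda}$,

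$$
\{f(\mathbf A)-2\omega\}_+^2\le f_0^2-\frac\eta2\rho^2\sqrt{q\Lambda}+O(\omega\sqrt q).
$$

This proves the first part of (12).

For the second part, let $\mathbf O$ be the orthogonal polar factor of $\mathbf K$, so that $\|\mathbf K-\mathbf O\|\le\rho$. On the rows in $\bar S$, (11) shows that $\mathbf Z_0\mathbf A$ is within $c'\rho\sqrt q+2\omega$ of $\sqrt{qx}\,\mathbf U\mathbf O$. Soft thresholding maps the latter to $\sqrt q(\sqrt x-y)\mathbf U\mathbf O$. Hence $\sigma_r\{\operatorname{soft}(\mathbf Z_0\mathbf A)\}\ge c\sqrt q$ for small $\rho$, which suffices because $\Lambda=O(q)$.

*Step 3: the number of good tuples.* Return to the original measure. Let $\Omega$ be the average over all tuples of $1(\text{good})\prod_lL_{S_l}$. Step 1 gives $\mathrm E\Omega\to1$.

Let $S,S'$ be $k$-subsets of one block, and put $D=S\cap S'$. Keep only the typicality condition for $D$, and condition on the rows in $D$. By (8) and $\mathrm EL_D=1$,

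$$
\mathrm E\{L_SL_{S'}1(S\text{ typical})\}\le e^{qh(x_D)/2+o(\Lambda)}\le(m/k)^{|D|}e^{o(\Lambda)} .
$$

The last step uses $h(x_D)\le|D|h(x)/k$, which follows from convexity, and $qh(x)/2\le k\log(m/k)$, which follows from $s'\ge c\Lambda$.

The fraction of pairs with $|D|=j$ is at most $\binom kj(k/m)^j$. Since the blocks are independent, $\mathrm E\Omega^2\le2^{rk}e^{o(\Lambda)}=e^{o(\Lambda)}$. The Paley–Zygmund inequality gives $\Pr(\Omega\ge1/2)\ge e^{-o(\Lambda)}$.

We have $\log\binom mk=k\log(p/k)+O(k)$. By (8), $\Omega\ge1/2$ implies that there are at least $e^{rs'-o(\Lambda)}$ good tuples. Also by (8), the expected number of typical sets in a block is at most $e^{s'+o(\Lambda)}$.

Let $\mathcal E$ be the event that there are at least $e^{rs'-\eta\Lambda}$ good tuples and at most $e^{s'+\eta\Lambda}$ typical sets in each block. By Markov's inequality,

$$
\Pr(\mathcal E)\ge e^{-o(\Lambda)}-re^{-\eta\Lambda+o(\Lambda)}=e^{-o(\Lambda)}. \tag{13}
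$$

*Step 4: the centers are spread.* Put $\mathbf a_S=\boldsymbol\xi_S/\sqrt{qx}$. By (9), the columns of a good center are within $o(1)$ of the vectors $\mathbf a_{S_l}$.

Suppose two good tuples have $\|\mathbf a_{S_l}-\mathbf a_{S_l'}\|\le\vartheta$ for a small constant $\vartheta$, and let $\mathbf a$ be column $l$ of the first center. By (9) and (11) for the second tuple, the rows of $\mathbf Z_0$ in $S_l'$ form a matrix of operator norm $O(\sqrt q)$. Together with (9) and (10) for that tuple, this gives

$$
\sum_{i\in S_l'}\big(\mathbf Z_0^i\mathbf a-\sqrt{qx/k}\big)^2\le c'\vartheta^2q .
$$

On the other hand, (10) for the first tuple gives $\sum_{i\in S_l'\setminus S_l}(|\mathbf Z_0^i\mathbf a|-\tau)_+^2\le\omega^2$. Since $\sqrt{qx/k}-\tau=(\sqrt x-y)\sqrt{q/k}$, the triangle inequality yields $|S_l'\setminus S_l|\le c'\vartheta^2k$. Given $S_l$, there are thus at most $\exp\{c'\vartheta^2\Lambda+o(\Lambda)\}$ possibilities for $S_l'$.

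In a subspace $\mathcal H'$ of dimension at most $\sqrt k+r$, the ball of radius 2 has a $\theta$-net of size $e^{o(\Lambda)}$. We can therefore choose $\theta$ so small that the following holds for every such $\mathcal H'$: among the sets $S_l$ that occur in good tuples, at most $e^{\eta\Lambda}$ have $\mathbf a_{S_l}$ within $3\cdot2^{r/2}\theta$ of $\mathcal H'$.

Let $\dim\mathcal H\le\sqrt k$, and suppose a good center is $(j,2\theta)$-close to $\mathcal H$. Then some $r\times j$ matrix $\mathbf O$ with orthonormal columns satisfies

$$
\|(\mathbf I-\mathbf P_{\mathcal H})(\mathbf a_{S_1},\dots,\mathbf a_{S_r})\mathbf O\|_{op}\le3\theta .
$$

By the Cauchy–Binet formula, some set $\mathcal J$ of $j$ rows of $\mathbf O$ has determinant at least $2^{-r/2}$ in absolute value. The singular values of this submatrix are at most one, so the smallest is at least $2^{-r/2}$. Hence each $\mathbf a_{S_l}$ with $l\in\mathcal J$ is within $3\cdot2^{r/2}\theta$ of $\mathcal H'=\mathcal H+\operatorname{span}\{\mathbf a_{S_l}:l\notin\mathcal J\}$.

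To count these tuples, choose first $\mathcal J$, then the sets with $l\notin\mathcal J$, and then the rest. On $\mathcal E$, their fraction among all good tuples is at most

$$
\frac{2^re^{(r-j)(s'+\eta\Lambda)}e^{j\eta\Lambda}}{e^{rs'-\eta\Lambda}}=2^re^{-js'+(r+1)\eta\Lambda}\le e^{-j(1-\zeta)s}, \tag{14}
$$

provided $\eta$ was chosen small enough.

*Step 5: concentration.* Take $\rho\le\theta/2$ small enough for (12). The Frobenius distance from $\mathbf Z_0$ to the set $\mathcal E$ is 1-Lipschitz. By (13) and concentration, its mean is $o(\sqrt\Lambda)$. So with probability tending to one, $\mathbf Z_0$ is within $\delta\sqrt\Lambda/3$ of some $\mathbf Z'\in\mathcal E$.

Replacing $\mathbf Z'$ by $\mathbf Z_0$ moves $\operatorname{soft}(\mathbf Z'\mathbf A)$ by at most this amount, for every $\mathbf A$. Each good center of $\mathbf Z'$ therefore satisfies (12) for $\mathbf Z_0$, with $\delta/3$ in place of $\delta$. The maximum of $F_0$ on the closed ball of radius $\rho$ about such a center is attained in the interior, at a proper local maximizer. In a suitable basis, this maximizer is within $\sqrt2\rho\le\theta$ of the center.

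Let $\nu$ be the law of this maximizer when a good tuple of $\mathbf Z'$ is drawn uniformly. If the maximizer is $(j,\theta)$-close to $\mathcal H$, then the center is $(j,2\theta)$-close to $\mathcal H$. Thus (14) shows that $\nu$ is spread as required. ■

**Proof of Lemma 6.** The case $u=0$ is trivial. Let $\boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_u)$, and let $I(\mathbf A)$ indicate that all $u$ inequalities hold. Its mean $\mu$ does not depend on $\mathbf A$, and $\mu\asymp\epsilon^r$.

The matrix $\int\mathbf A\mathbf A^Td\nu$ has trace $r$. Let $\mathcal H$ be spanned by its eigenvectors with eigenvalue above $r/\sqrt k$, and write $\mathbf P=\mathbf P_{\mathcal H}$. Then $\dim\mathcal H\le\sqrt k$ and

$$
\iint\|\mathbf A^T(\mathbf I-\mathbf P)\mathbf A'\|^2\,d\nu\,d\nu\le r^2/\sqrt k. \tag{15}
$$

Let $\nu_1$ be $\nu$ conditioned on not being $(1,\theta)$-close to $\mathcal H$. As $s\to\infty$, we have $\nu_1\le2\nu$. Put $\Omega=\mu^{-1}\int I\,d\nu_1$. It suffices to show that $\Pr(\Omega\ge2/\sqrt k)\to1$.

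Condition on $\mathbf P\boldsymbol\Gamma$. For $\mathbf A$ in the support of $\nu_1$, the vectors $\mathbf A^T\boldsymbol\gamma_l$ are independent Gaussians with means $\mathbf A^T\mathbf P\boldsymbol\gamma_l$ and covariance between $\theta^2\mathbf I$ and $\mathbf I$. Bounding their densities from below on the unit ball and applying Jensen's inequality gives

$$
\mathrm E(\Omega\mid\mathbf P\boldsymbol\Gamma)\ge\exp\Big\{-\theta^{-2}\Big(u+\int\|\mathbf A^T\mathbf P\boldsymbol\Gamma\|^2d\nu_1\Big)\Big\}.
$$

The integral has mean at most $ru$. The conditional mean of $\Omega$ is therefore bounded away from zero in probability.

Consider $u$ independent Gaussian pairs of standard $r$-vectors, each pair with cross-covariance $\mathbf K$. Let $\mu^2g(\mathbf K)$ be the probability that, for every $l$, both vectors of pair $l$ have norm at most $\epsilon_l$. Then

$$
\mathrm E\operatorname{var}(\Omega\mid\mathbf P\boldsymbol\Gamma)=\iint\{g(\mathbf A^T\mathbf A')-g(\mathbf A^T\mathbf P\mathbf A')\}\,d\nu_1\,d\nu_1 .
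$$

On the convex set $\{\|\mathbf K\|_{op}^2\le1-\theta^2\}$, the joint density is Lipschitz in $\mathbf K$, uniformly over the unit balls. So $g$ is Lipschitz there, with a constant independent of the $\epsilon_l$. If $\mathbf A'$ is not $(1,\theta)$-close to the span of $\mathbf A$, both arguments of $g$ lie in this set. By (15), such pairs contribute $O(k^{-1/4})$.

For any other pair, let $j\ge1$ be the largest integer such that $\mathbf A'$ is $(j,\theta)$-close to the span of $\mathbf A$. Choose bases in which $\mathbf A^T\mathbf A'$ is diagonal, and discard the $j$ closest columns of $\mathbf A'$. Given $\mathbf A^T\boldsymbol\Gamma$, the remaining coordinates have a bounded density. This gives $g(\mathbf A^T\mathbf A')\le c'\epsilon^{-j}$. These pairs have mass at most $2e^{-js}$. Altogether,

$$
\mathrm E\operatorname{var}(\Omega\mid\mathbf P\boldsymbol\Gamma)\le c'k^{-1/4}+c'\sum_{j=1}^r(\epsilon e^s)^{-j}\to0 .
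$$

Hence $\Omega$ is also bounded away from zero in probability, and the lemma follows. ■

**Proof of Theorem 1.** We begin with the upper bound. At a blind local minimizer we have $F=F_0$, while $F\ge F_0$ everywhere. So the corresponding $\mathbf A$ is a proper local maximizer of $F_0$. It also satisfies $\|\mathbf Z_1\mathbf A\|\le\sqrt{p_0}\,\tau$, where $\mathbf Z_1$ consists of the first $p_0$ rows of $\mathbf Z$.

Suppose $r_0\ge1$. With probability tending to one, $\sigma_{r_0}(\mathbf Z_1)\ge\sigma_{r_0}(\mathbf Z_1\mathbf V_*)\ge c\sqrt n$. Then $\|\widehat{\mathbf V}^T\mathbf A\|\le c'\tau/\sqrt n$, where $\widehat{\mathbf V}$ holds the leading $r_0$ right singular vectors of $\mathbf Z_1$.

For a uniformly distributed $\mathbf A$, this event has probability at most $(c'\tau\sqrt{q/n})^{rr_0}$. To see this, write $\mathbf A=\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ with $\mathbf G$ standard Gaussian. The event $\|\mathbf G\|_{op}\le2\sqrt q$ is independent of $\mathbf A$ and has probability at least $1/2$. The two events together force the standard Gaussian matrix $\widehat{\mathbf V}^T\mathbf G$ to have norm at most $2c'\tau\sqrt{q/n}$.

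The set of proper local maximizers of $F_0$ is independent of $\mathbf Z_1$ and has a rotation-invariant law. By Lemma 4, with probability tending to one,

$$
\mathrm E(N\mid\mathbf Z_1)\le\exp\{rq\psi(\beta)-(rr_0/2)\log n+o(q)\}.
$$

For $r_0=0$ this is Lemma 4 itself. Markov's inequality gives (ii) and the upper bound in (i).

For the lower bound, consider any $k$ that satisfies the hypotheses of Lemma 5, together with $\log p=o(\Lambda)$ and $(r_0/2)\log n\le(1-2\zeta)s$. The law of $N$ does not depend on $\mathbf V_*$. We may therefore take $\mathbf V_*=\boldsymbol\Gamma_1(\boldsymbol\Gamma_1^T\boldsymbol\Gamma_1)^{-1/2}$, where $\boldsymbol\Gamma_1$ is an independent standard Gaussian $q\times r_0$ matrix.

Condition on $\mathbf Z_0$, and apply Lemma 6 to the measure supplied by Lemma 5. Use the $r_0$ columns of $\boldsymbol\Gamma_1$ with $\epsilon_l=p^{-2}n^{-1/2}$, and the $p_0$ noise vectors in the rows of $\mathbf Z_1$ with $\epsilon_l=p^{-2}$. Then $\log\epsilon=-(r_0/2)\log n-o(\Lambda)$, so $\epsilon e^{(1-\zeta)s}\to\infty$.

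With probability tending to one, $\boldsymbol\Gamma_1^T\boldsymbol\Gamma_1\succeq\mathbf I$. Every $\mathbf A$ that satisfies the inequalities of Lemma 6 then has

$$
\|\mathbf Z^i\mathbf A\|\le c'p^{-2}<\tau_i,\qquad i\le p_0 .
$$

So $F=F_0$ in a neighborhood of $\mathbf A$. If $\mathbf A$ is an atom of $\nu$, it gives a blind local minimizer by Lemma 1. Each atom has mass at most $e^{-r(1-\zeta)s}$. Hence, with probability tending to one,

$$
\log N\ge r\{(1-\zeta)s-(r_0/2)\log n\}-o(\Lambda). \tag{16}
$$

In case (i) we have $\beta<2$. Put $x_*=1/(\beta-1)$ and $k=\lfloor q(x_*-1)^2/(x_*\tau^2)\rfloor$. By C4, $k\to\infty$, $\Lambda\asymp q$ and $\log(p/k)\sim\log(p/q)$. Also $x_0\to x_*$, so $s/q\to\psi(\beta)$ by (4). Thus (16) holds for all small $\zeta$, which completes the proof of (i). ■

**Proof of Theorem 2.** Divide $\mathbf Z$ and the thresholds by $\sqrt n$. Then $\|\mathbf Z-\mathbf C_*\|_{op}=O_P[\{(p+q)/n\}^{1/2}]$ and $\max_i\tau_i$ both tend to zero. For all claims but the last, it suffices to consider deterministic sequences with these two properties. Put $\mathbf G=\mathbf B_*^T\mathbf B_*\succ0$ and $\boldsymbol\Pi=\mathbf V_*^T\mathbf A\mathbf A^T\mathbf V_*$. Uniformly in $\mathbf A$,

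$$
\mathbf T=\mathbf C_*\mathbf A+o(1),\qquad \mathbf B=\mathbf C_*\mathbf A+o(1),\qquad F(\mathbf A)=\operatorname{tr}(\mathbf G\boldsymbol\Pi)+o(1).
$$

A global maximizer of $F$ therefore has $\boldsymbol\Pi\to\mathbf I$. It is proper, all relevant rows are active, and the corresponding estimate converges to $\mathbf C_*$.

Now take any sequence of proper local maximizers with an active relevant row, and pass to a subsequence along which $\boldsymbol\Pi\to\boldsymbol\Pi_0$. Stationarity gives $(\mathbf I-\mathbf A\mathbf A^T)\mathbf Z^T\mathbf B=\mathbf 0$. Multiplying by $\mathbf V_*^T$ on the left and by $\mathbf A^T\mathbf V_*$ on the right yields $(\mathbf I-\boldsymbol\Pi_0)\mathbf G\boldsymbol\Pi_0=\mathbf 0$. Hence $\mathbf G\boldsymbol\Pi_0$ is symmetric, so $\boldsymbol\Pi_0$ commutes with $\mathbf G$ and is a projection.

The eigenvalues of $\mathbf M$ tend to those of $\mathbf G\boldsymbol\Pi_0$. For $i\le p_0$,

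$$
t_i\to\|\mathbf B_*^i\boldsymbol\Pi_0\|,\qquad\|\mathbf W^i\|\to\|\mathbf B_*^i(\mathbf I-\boldsymbol\Pi_0)\| .
$$

If $\boldsymbol\Pi_0=\mathbf 0$, then $\mathbf M\to\mathbf 0$, and the active relevant row violates (3). If $\boldsymbol\Pi_0$ is neither $\mathbf 0$ nor $\mathbf I$, connectedness provides a row for which both limits are positive. This row is active and has $\mathbf J_i\to\mathbf I$. It violates (3), because the smallest eigenvalue of $\mathbf M$ tends to zero. So $\boldsymbol\Pi_0=\mathbf I$.

Every such maximizer can thus be written as $\mathbf A=(\mathbf V_*+\boldsymbol\Delta)(\mathbf I+\boldsymbol\Delta^T\boldsymbol\Delta)^{-1/2}$, with $\mathbf V_*^T\boldsymbol\Delta=\mathbf 0$ and $\boldsymbol\Delta=o(1)$. Put $\boldsymbol\Phi=\mathbf Z^T\operatorname{soft}(\mathbf Z\mathbf A)$. Stationarity says that $\boldsymbol\Phi=\mathbf A\mathbf M$, whence

$$
\boldsymbol\Delta=\{(\mathbf I-\mathbf V_*\mathbf V_*^T)\boldsymbol\Phi\}(\mathbf V_*^T\boldsymbol\Phi)^{-1}.
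$$

As a function of $\boldsymbol\Delta$, the factor in braces has norm and Lipschitz constant $o(1)$, because $\|(\mathbf I-\mathbf V_*\mathbf V_*^T)\mathbf Z^T\|_{op}\to0$. The matrix $\mathbf V_*^T\boldsymbol\Phi$ tends to $\mathbf G$ and has a bounded Lipschitz constant. Two solutions therefore satisfy $\|\boldsymbol\Delta-\boldsymbol\Delta'\|\le o(1)\|\boldsymbol\Delta-\boldsymbol\Delta'\|$, and they coincide.

For the last claim, return to the original scale, and let $\mathbf A^\circ$ maximize the contribution of the first $p_0$ rows to $F$. It is independent of $\mathbf Z_0$, and by the first paragraph it is proper with probability tending to one. If $\liminf\tau^2/\log p>2$, a union bound gives $\max_{i>p_0}\|\mathbf Z^i\mathbf A^\circ\|<\tau$ with probability tending to one. Then $\mathbf A^\circ$ is a local maximizer of $F$ whose active rows are exactly the relevant ones. By uniqueness it corresponds to $\widehat{\mathbf C}$. ■

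**Proof of Theorem 3.** Take $k=\lceil p^a\rceil$. Then $\Lambda=o(q)$ and

$$
\frac{\tau^2}{2\log(p/k)}\to\beta=\frac{\gamma}{2(1-a)}\in(1,2).
$$

Since $x_0\to1$, we have $qh(x_0)/2\sim\Lambda/4$, so $s/\Lambda\to1/(2\beta)-1/4>0$. Both $\log p$ and $\log n$ are $o(\Lambda)$. The derivation of (16) did not use C4, and with $\zeta=1/4$ it gives $\log N\ge c\Lambda\ge p^a$ with probability tending to one. ■

## REFERENCES

Adler, R. J., & Taylor, J. E. (2007), *Random Fields and Geometry*, New York: Springer.

Asgari, K., Montanari, A., & Saeed, B. (2025), "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953.

Auffinger, A., Ben Arous, G., & Černý, J. (2013), "Random matrices and complexity of spin glasses," *Communications on Pure and Applied Mathematics*, 66, 165–201.

Baldi, P., & Hornik, K. (1989), "Neural networks and principal component analysis: Learning from examples without local minima," *Neural Networks*, 2, 53–58.

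Ball, K. (1989), "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 251–260.

Ben Arous, G., Mei, S., Montanari, A., & Nica, M. (2019), "The landscape of the spiked tensor model," *Communications on Pure and Applied Mathematics*, 72, 2282–2330.

Ben Arous, G., Wein, A. S., & Zadik, I. (2020), "Free energy wells and overlap gap property in sparse PCA," arXiv:2006.10689.

Bhamidi, S., Dey, P. S., & Nobel, A. B. (2017), "Energy landscape for large average submatrix detection problems in Gaussian random matrices," *Probability Theory and Related Fields*, 168, 919–983.

Bunea, F., She, Y., & Wegkamp, M. H. (2012), "Joint variable and rank selection for parsimonious estimation of high-dimensional matrices," *The Annals of Statistics*, 40, 2359–2388.

Chen, L., & Huang, J. Z. (2012), "Sparse reduced-rank regression for simultaneous dimension reduction and variable selection," *Journal of the American Statistical Association*, 107, 1533–1545.

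Dubois, B., Delmas, J.-F., & Obozinski, G. (2019), "Fast algorithms for sparse reduced-rank regression," *Proceedings of Machine Learning Research*, 89, 2415–2424.

Frieze, A. M. (1990), "On the independence number of random graphs," *Discrete Mathematics*, 81, 171–175.

He, K., & Huang, J. Z. (2016), "Asymptotic properties of adaptive group Lasso for sparse reduced rank regression," arXiv:1609.06806.

Journée, M., Nesterov, Y., Richtárik, P., & Sepulchre, R. (2010), "Generalized power method for sparse principal component analysis," *Journal of Machine Learning Research*, 11, 517–553.

Loh, P.-L., & Wainwright, M. J. (2015), "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *Journal of Machine Learning Research*, 16, 559–616.

Ma, Z., Ma, Z., & Sun, T. (2014), "Adaptive estimation in two-way sparse reduced-rank regression," arXiv:1403.1922.

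Maillard, A., Ben Arous, G., & Biroli, G. (2020), "Landscape complexity for the empirical risk of generalized linear models," arXiv:1912.02143.

Raskutti, G., Wainwright, M. J., & Yu, B. (2010), "Restricted eigenvalue properties for correlated Gaussian designs," *Journal of Machine Learning Research*, 11, 2241–2259.

Shams Solari, O. (2026), "Polar ascent for sparse PCA on the Stiefel manifold: Exact models, finite identification and local rates," arXiv:2610.25721.

She, Y. (2017), "Selective factor extraction in high dimensions," *Biometrika*, 104, 97–110.
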